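\documentclass[11pt,a4paper]{article}
\usepackage{typearea}
\typearea{12}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}_M}
\newcommand{\grad}{\widetilde{\nabla}}
\newcommand{\lap}{\widetilde{\Delta}}
\newcommand{\mdiv}{\widetilde{\mathrm{div}}\,}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An elementary proof of the matrix quadratic risk formula\\ for orthogonally invariant estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Matsuda's formula for the matrix quadratic risk of orthogonally invariant pseudo-Bayes estimators of a normal mean matrix.
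A sign symmetry reduces the calculation to one quadratic equation, and no eigenvector is differentiated.
The argument covers matrices of every shape and extends to estimators that are not pseudo-Bayes.
As an example, we revisit Stein's singular value shrinkage estimator.
\end{abstract}

\section{Introduction}
Let $X\in\mathbb{R}^{n\times p}$ have independent entries $X_{ai}\sim\mathrm{N}(M_{ai},1)$.
We assess an estimator $\hat M$ of the mean matrix $M$ by its matrix quadratic risk
\[
R(M,\hat M)=\E[(\hat M-M)^\top(\hat M-M)].
\]
Risks are compared in the L\"owner order $\preceq$ \cite{MS22}, and the trace of $R$ is the Frobenius risk.

An estimator is orthogonally invariant if $\hat M(PXQ)=P\hat M(X)Q$ for all $P\in O(n)$ and $Q\in O(p)$.
The main examples are the pseudo-Bayes estimators
\begin{equation}\label{pseudo}
\hat M=X+\grad h(X),\qquad h(PXQ)=h(X),
\end{equation}
among them the Efron--Morris estimator \cite{EM72}.
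Stein \cite{Stein74} expressed their Frobenius risk through the eigenvalues of $X^\top X$, and Matsuda \cite[Theorem~3.1]{Matsuda23} found the whole matrix $R$.
Matsuda's proof differentiates the eigenvalues and eigenvectors of $X^\top X$, computes the mixed second derivatives of $h$ at a general matrix, and then contracts the resulting multiple sums.
One could instead start from the differential of a singular value shrinkage map \cite{CST13}, or from the Hessian of a spectral function \cite{LS01}, which has a geometric derivation in \cite{DK15}.
Either route first requires a formula for the derivative of a matrix-valued spectral map.

This note shows that no such formula is needed.
At a diagonal matrix, a change of signs forces the matrix Laplacian of $h$ to be diagonal.
Hence no mixed derivative has to be computed, and it is enough to move one entry of $X$ at a time.
One entry affects at most two singular values, and these are determined by the norm and the determinant of a $2\times2$ triangular matrix.
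The devices themselves are classical.
Dyson \cite{Dyson62} derived his eigenvalue process by passing to a diagonal matrix and expanding the eigenvalues to second order, and sign changes are the usual way to show that an equivariant map preserves diagonal matrices.
The passage from derivatives to risk is Stein's integration by parts \cite{Stein81}, used as in \cite{MS22,Matsuda23}.

Section~\ref{sec:matrix} contains the only lemma.
Section~\ref{sec:main} deduces the risk formula and then extends it to general orthogonally invariant estimators, a problem raised in \cite{Matsuda23}.
Section~\ref{sec:example} gives an example.

\section{Matrix derivative formulas}\label{sec:matrix}
We use the operators of \cite{MS22}.

\begin{definition}
For $h:\mathbb{R}^{n\times p}\to\mathbb{R}$ and $g:\mathbb{R}^{n\times p}\to\mathbb{R}^{n\times p}$, the matrix gradient, divergence and Laplacian are
\[
(\grad h)_{ai}=\frac{\partial h}{\partial X_{ai}},\qquad
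(\mdiv g)_{ij}=\sum_{a=1}^n\frac{\partial g_{aj}}{\partial X_{ai}},\qquad
(\lap h)_{ij}=\sum_{a=1}^n\frac{\partial^2h}{\partial X_{ai}\partial X_{aj}}.
\]
\end{definition}

Put $r=\min(n,p)$.
Let $X=U\Sigma V^\top$ be a singular value decomposition, with $U\in O(n)$, $V=(v_1,\dots,v_p)\in O(p)$, and $\Sigma\in\mathbb{R}^{n\times p}$ diagonal with entries $\sigma_1\ge\dots\ge\sigma_r\ge0$.
Put $\lambda_k=\sigma_k^2$ and $\lambda=(\lambda_1,\dots,\lambda_r)$.
An orthogonally invariant function has the form $h(X)=H(\lambda)$, and we write $H_k=\partial H/\partial\lambda_k$ and $H_{kk}=\partial^2H/\partial\lambda_k^2$.
For $k>r$, we set $\sigma_k=\lambda_k=H_k=H_{kk}=0$.

The open set $\Omega=\{X:\lambda_1>\dots>\lambda_r>0\}$ has full Lebesgue measure.
On $\Omega$, the map $\lambda$ is smooth, because its components are simple roots of the characteristic polynomial of $X^\top X$.

\begin{lemma}\label{lem}
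If $X\in\Omega$ and $H$ is twice differentiable at $\lambda(X)$, then
\begin{equation}\label{formulas}
\grad h=2XV\diag(H_1,\dots,H_p)V^\top,\qquad
\lap h=V\diag(d_1,\dots,d_p)V^\top,
\end{equation}
where
\[
d_k=4\lambda_kH_{kk}+2nH_k+2\sum_{l\le r,\ l\ne k}\lambda_l\,\frac{H_k-H_l}{\lambda_k-\lambda_l}.
\]
\end{lemma}

\begin{proof}
The chain rule applied to $h(PXQ)=h(X)$ gives
\[
\grad h(PXQ)=P\,\grad h(X)\,Q,\qquad \lap h(PXQ)=Q^\top\lap h(X)\,Q,
\]
so we may take $X=\Sigma$ and $V=I_p$.
Changing the signs of column $k$ and of row $k$ (if there is one) fixes $\Sigma$, while by the second identity it negates $(\lap h)_{kl}$ for $l\ne k$.
Thus $\lap h(\Sigma)$ is diagonal.
It remains to expand $h(\Sigma+tE_{ak})$ in $t$, where $E_{ak}$ is the $(a,k)$ matrix unit.

If $a=k$, the only change is that $\lambda_k$ becomes $(\sigma_k+t)^2$.
Hence
\begin{equation}\label{on}
h(\Sigma+tE_{kk})=h(\Sigma)+2\sigma_kH_k\,t+(H_k+2\lambda_kH_{kk})\,t^2+o(t^2).
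\end{equation}

If $a\ne k$, make the matrix square by appending zeros, which does not affect its nonzero singular values.
It is then diagonal apart from the block
\[
\begin{pmatrix}\sigma_k&0\\ t&\sigma_a\end{pmatrix}
\]
in the rows and columns $k,a$.
The squared singular values of this block have sum $\lambda_k+\lambda_a+t^2$ and product $\lambda_k\lambda_a$, so they are the roots $z$ of
\[
(z-\lambda_k)(z-\lambda_a)=t^2z.
\]
Here $\lambda_k\ne\lambda_a$, since $\min(a,k)\le r$.
Up to $O(t^4)$, the roots are therefore $\lambda_k+t^2\lambda_k/(\lambda_k-\lambda_a)$ and $\lambda_a-t^2\lambda_a/(\lambda_k-\lambda_a)$.
Hence
\begin{equation}\label{off}
h(\Sigma+tE_{ak})=h(\Sigma)+\left(H_k+\lambda_a\frac{H_k-H_a}{\lambda_k-\lambda_a}\right)t^2+o(t^2).
\end{equation}

The coefficients of $t$ in \eqref{on} and \eqref{off} give the gradient.
The coefficients of $t^2$, doubled and summed over $a=1,\dots,n$, give $(\lap h)_{kk}=d_k$.
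\end{proof}

\section{Risk formula}\label{sec:main}
Call $g:\mathbb{R}^{n\times p}\to\mathbb{R}^{n\times p}$ \emph{regular} if it is weakly differentiable and both $\E\|g\|_{\mathrm F}^2$ and $\E\|\mdiv g\|_{\mathrm F}$ are finite.
For such $g$, Stein's identity \cite{Stein81,MS22} reads
\begin{equation}\label{stein}
\E[(X-M)^\top g]=\E[\mdiv g].
\end{equation}
(Integrate by parts against the normal density times $\kappa(X/s)$, where $\kappa$ is smooth with compact support and $\kappa(0)=1$, and let $s\to\infty$.)

The following is Theorem~3.1 of \cite{Matsuda23}.
We spell out the hypotheses that are implicit there, namely that the derivatives in the formula exist and that Stein's identity applies.

\begin{theorem}\label{thm}
Let $h(X)=H(\lambda)$, where $H$ is twice differentiable at $\lambda(X)$ for almost every $X$, and let $\grad h$ be regular.
Then the estimator \eqref{pseudo} has risk
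\begin{equation}\label{risk}
R(M,\hat M)=nI_p+\E[VDV^\top],
\end{equation}
where $D$ is diagonal with
\begin{equation}\label{D}
D_{kk}=4\left(2\lambda_kH_{kk}+nH_k+\lambda_kH_k^2+\sum_{l\le r,\ l\ne k}\lambda_l\,\frac{H_k-H_l}{\lambda_k-\lambda_l}\right).
\end{equation}
\end{theorem}

\begin{proof}
Expanding the loss and applying \eqref{stein} to $g=\grad h$ gives
\[
R(M,\hat M)=nI_p+\E[\,2\lap h+(\grad h)^\top\grad h\,].
\]
Weak and ordinary derivatives agree almost everywhere when both exist, so Lemma~\ref{lem} evaluates the integrand.
Since $V^\top X^\top XV=\diag(\lambda_k)$, it equals $V\diag(2d_k+4\lambda_kH_k^2)V^\top=VDV^\top$.
\end{proof}

For $n\ge p$, formula \eqref{D} is exactly that of \cite{Matsuda23}.
For $n<p$, it omits the terms with $\lambda_l=0$, which in the original expression are zero or of the form $0/0$.
Our convention for $H_k$ and $H_{kk}$ with $k>r$ loses nothing, because these values drop out of \eqref{D}.

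\begin{remark}
The derivatives of $H$ may also be taken in the weak sense.
By \eqref{formulas}, the gradients $\grad\lambda_k=2Xv_kv_k^\top$, $k\le r$, are linearly independent on $\Omega$, so $\lambda$ is part of a smooth local coordinate system.
Thus, if $h$ is twice weakly differentiable, so is $H$ on $\lambda(\Omega)$, and mollifying $H$ approximates $h$ in $W^{2,1}_{\mathrm{loc}}(\Omega)$.
The identities \eqref{formulas} are linear in $H$ with locally bounded coefficients.
They therefore hold almost everywhere in the limit, which is all that the proof of Theorem~\ref{thm} uses.
\end{remark}

Now let $\hat M=X+g(X)$ be any orthogonally invariant estimator.
The sign changes in the proof of Lemma~\ref{lem} show that $g(\Sigma)$ is diagonal.
Hence there are functions $\phi_1,\dots,\phi_r$ such that, on $\Omega$,
\begin{equation}\label{general}
g(X)=2\sum_{k\le r}\phi_k(\lambda)Xv_kv_k^\top=\sum_{k\le r}\phi_k(\lambda)\grad\lambda_k.
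\end{equation}

\begin{corollary}\label{cor}
Suppose that $g$ in \eqref{general} is regular and that each $\phi_k$ is differentiable at $\lambda(X)$ for almost every $X$.
Then \eqref{risk} and \eqref{D} hold for $\hat M=X+g(X)$, with $\phi_k$ in place of $H_k$ and $\partial\phi_k/\partial\lambda_k$ in place of $H_{kk}$ for $k\le r$.
\end{corollary}

\begin{proof}
We have $(\grad\lambda_l)^\top\grad\lambda_k=0$ for $l\ne k$ and $(\grad\lambda_k)^\top\grad\lambda_k=4\lambda_kv_kv_k^\top$.
With the product rule, this gives
\[
g^\top g=4\sum_{k\le r}\lambda_k\phi_k^2\,v_kv_k^\top,\qquad
\mdiv g=\sum_{k\le r}\phi_k\lap\lambda_k+4\sum_{k\le r}\lambda_k\frac{\partial\phi_k}{\partial\lambda_k}\,v_kv_k^\top.
\]
At a given $X$, the sum $\sum_k\phi_k\lap\lambda_k$ is evaluated by Lemma~\ref{lem}, applied to the linear function $H$ whose coefficients are the numbers $\phi_k(\lambda(X))$.
Now expand the loss and use \eqref{stein} as before.
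\end{proof}

The trace of this formula is the known Frobenius risk of such estimators; see \cite{Stein74} and \cite[Proposition~1]{LMK24}.

\section{Example}\label{sec:example}
Let $m=n-p-1\ge1$, and for constants $c_1,\dots,c_p$ consider
\begin{equation}\label{shr}
\hat M=X-\sum_{k=1}^p\frac{c_k}{\lambda_k}Xv_kv_k^\top,
\end{equation}
which replaces $\sigma_k$ by $\sigma_k-c_k/\sigma_k$.
The Efron--Morris estimator has $c_k=m$, and Stein's estimator \cite{Stein74} has $c_k=m+2(p-k)$.
The risk of \eqref{shr} was calculated in \cite[Theorem~4.2]{Matsuda23}.
For unequal $c_k$ the estimator is discontinuous where singular values meet, and at such discontinuities Stein's identity needs justification \cite{Hansen18}.
Corollary~\ref{cor} lets us deal with this by a cutoff.

\begin{proposition}
The risk of \eqref{shr} is given by \eqref{risk} with
\begin{equation}\label{Dshr}
D_{kk}=\frac{c_k(c_k-2m)}{\lambda_k}-2\sum_{l\ne k}\frac{c_k-c_l}{\lambda_k-\lambda_l}.
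\end{equation}
If $m^2\ge2(p-1)(p-2)$, then Stein's estimator satisfies $R(M,\hat M)\preceq nI_p$ for every $M$.
\end{proposition}

\begin{proof}
Substituting $H_k=-c_k/(2\lambda_k)$ into \eqref{D} gives the expression \eqref{Dshr}.
To justify \eqref{risk}, put $\delta_j=\lambda_j-\lambda_{j+1}$ and $B=\sum_{j=1}^p1/\delta_j$.
For fixed $M$, the density of $X$ is at most a constant times $\exp(-\|X\|_{\mathrm F}^2/4)$.
By the Wishart eigenvalue density \cite[Section~3.2]{Muirhead82}, the density of $\lambda$ is then at most a constant times
$\prod_k\lambda_k^{m/2}e^{-\lambda_k/4}\prod_{k<l}(\lambda_k-\lambda_l)$.
Hence $\E B<\infty$.

Take a smooth $\chi:\mathbb{R}\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let $\chi_\varepsilon=\prod_j\chi(\delta_j/\varepsilon)$.
The map $g_\varepsilon=\chi_\varepsilon\cdot(\hat M-X)$ is smooth and bounded, with bounded matrix divergence.
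Corollary~\ref{cor} gives the risk of $X+g_\varepsilon$, with diagonal entries
\[
\chi_\varepsilon D_{kk}+(\chi_\varepsilon^2-\chi_\varepsilon)\frac{c_k^2}{\lambda_k}-4c_k\frac{\partial\chi_\varepsilon}{\partial\lambda_k}.
\]
These entries and $\|g_\varepsilon\|_{\mathrm F}^2$ are $O(B)$ uniformly in $\varepsilon$.
Dominated convergence as $\varepsilon\to0$ proves \eqref{risk}.

For Stein's estimator, put $j=p-k$, so that $c_k(c_k-2m)=4j^2-m^2$.
All terms of the sum in \eqref{Dshr} are positive, and those with $l>k$ are at least $2(l-k)/\lambda_k$.
Therefore
\[
\lambda_kD_{kk}\le4j^2-m^2-2j(j+1)=2j(j-1)-m^2\le2(p-1)(p-2)-m^2.\qedhere
\]
\end{proof}

For $p\ge2$, this relaxes the condition $n\ge3p-1$, that is $m\ge2(p-1)$, of \cite[Proposition~4.3]{Matsuda23}.

\end{document}
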